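# A Short Proof of the Stability of the Domination Problem in Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of finitely many concave quadratic functions on a convex polyhedron, and suppose that an efficient point exists. Hirschberger's stability theorem says that the optimal outcomes of the Domination Problem, scalarized with positive weights, depend continuously on the least outcome value. We give a short, self-contained proof. One orthogonal projection makes the feasible sets compact, and one translation then yields upper and lower semicontinuity together. Under the same assumptions, we recover the stability of the efficient outcome set and the existence of efficient compromise arcs.

**Key words:** Benson's method, Domination problem, Multicriteria optimization, Quadratic functions, Stability

## 1. Introduction

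The subject of this note is the Convex Quadratic Multicriteria Optimization Problem

$$\mathrm{QMP}:\ \max\{f(x)\mid x\in X\},$$

where $X\subset\mathbb R^n$ is a convex polyhedron, possibly unbounded, and the components of $f:\mathbb R^n\to\mathbb R^q$ are concave quadratic. Prescribing a least outcome value $v$ leads to the *Domination Problem*

$$\mathrm{QMP}(v):\ \max\{f(x)\mid x\in X,\ f(x)\ge v\}.$$

Benson's method [5] finds efficient points by maximizing a positively weighted sum of the objectives under these constraints. Guddat and Guerra [6] let $v$ run through a segment and gave conditions under which the solutions form an arc.

Hirschberger [11] proved that, for a QMP with an efficient point, the optimal outcome set of the weighted problem is continuous in $v$. From this he derived the continuity of the efficient outcome set and the existence of efficient compromise arcs. His argument draws on results of Helbig [7] and Henig [8], on parametric optimization theory, and on two continuity theorems from the working paper [10]. The passage to efficient sets also uses the closedness of the efficient outcome set and the theorem of Arrow, Barankin and Blackwell [2].

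A second route leads through the general theory of convex programs. Bank, Guddat, Klatte, Kummer and Tammer [3] show that the solution set of a system of weakly analytic convex inequalities is lower semicontinuous in the right-hand side. Theorems of Frank–Wolfe type, such as the one proved inductively by Belousov and Klatte [4], provide attainment and have consequences for perturbed problems (see also Obuchowska [12]). Once the optimal value is known to be continuous, it can serve as the right-hand side of one further inequality, which describes the optimal set.

Our proof uses none of these results. It needs no induction, no analysis of implicit equality constraints and no prior study of the optimal value. The existence of an efficient point allows us to reach compact feasible sets by a single projection. We then take a convergent sequence of maximizers and move it along a fixed direction towards an arbitrary maximizer of the limit problem. The moved points are again maximizers, and both semicontinuity properties follow.

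The two devices have precedents. Projecting along directions of constancy is classical. It is used in [4], and in Hieu's recent work [9] on weakly efficient sets. Moving a convergent sequence by a fraction of a chord is the defining property of the locally nonconical sets studied by Akemann, Shell and Weaver [1], and our Lemma 3.2 is modelled on the proof of their Theorem 1. Its statement is a special case of the lower semicontinuity theorem in [3]. Hirschberger, too, moves maximizers along the difference of two optimal points, but he applies the move only to the constraints of $X$ and treats $f(x)\ge v$ afterwards. Our contribution is the short proof that results when the move is applied to all constraints and to the objective at once.

Theorem 3.1, Corollary 3.1 and Theorem 4.1 carry the same numbers as in [11].

## 2. Preliminaries

### 2.1. NOTATION

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A function $g:\mathbb R^n\to\mathbb R$ is *concave quadratic* if $g(x)=x^{\mathrm T}Cx+c^{\mathrm T}x+\gamma$ with $C$ symmetric and negative semidefinite. Affine functions are included. A vector-valued function is concave quadratic if its components are.

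We rely on two textbook facts [13, Theorems 19.3, 8.3 and 8.4]. A linear image of a convex polyhedron is a convex polyhedron. An unbounded closed convex subset of $\mathbb R^n$ contains a ray issuing from any given one of its points.

DEFINITION 2.1. Let $\psi$ assign a nonempty set $\psi(v)\subset\mathbb R^q$ to each $v\in V\subset\mathbb R^q$. It is *upper* (resp. *lower*) *semicontinuous* if, for every open $W$, the set of $v$ with $\psi(v)\subset W$ (resp. $\psi(v)\cap W\neq\emptyset$) is open in $V$. It is *continuous* if it has both properties.

We will verify the following two conditions for every sequence $v^k\to v$ in $V$.

**(S1)** Every sequence $z^k\in\psi(v^k)$ has a subsequence converging to a point of $\psi(v)$.

**(S2)** For every $w\in\psi(v)$ there are, along a subsequence, points $w^k\in\psi(v^k)$ with $w^k\to w$.

They imply continuity. Indeed, if upper semicontinuity fails, there are $v^k\to v$, an open $W\supset\psi(v)$ and $z^k\in\psi(v^k)\setminus W$, contrary to (S1). If lower semicontinuity fails, there are $v^k\to v$ and an open $W$ meeting $\psi(v)$ but no $\psi(v^k)$, contrary to (S2).

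### 2.2. MULTICRITERIA OPTIMIZATION

Put $Z:=f(X)$. An outcome $z\in Z$ is *efficient* if $z$ is the only $z'\in Z$ with $z'\ge z$, and $E(Z)$ denotes the set of efficient outcomes. As in [11], we assume throughout that $E(Z)\ne\emptyset$. Define

$$X(v):=\{x\in X\mid f(x)\ge v\},\qquad V:=Z-\mathbb R^q_+=\{v\mid X(v)\neq\emptyset\}.$$

The set $V$ is convex because $f$ is concave. For $v\in V$ and $\lambda\in\operatorname{int}\mathbb R^q_+$, let $X_\lambda(v)$ be the set of maximizers of $\lambda^{\mathrm T}f$ on $X(v)$, and put

$$Z_\lambda(v):=f(X_\lambda(v)),\qquad E(v):=E(Z)\cap(v+\mathbb R^q_+).$$

The set $E(v)$, written $E(Z(v))$ in [11], consists of the efficient outcomes of $\mathrm{QMP}(v)$. The set $Z_\lambda(v)$ consists of the maximizers of $\lambda^{\mathrm T}z$ on $Z\cap(v+\mathbb R^q_+)$. Thus **$V$, $Z_\lambda(v)$ and $E(v)$ depend on $X$ and $f$ only through $Z$**. Since all weights are positive,

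$$Z_\lambda(v)\subset E(v)\quad(v\in V),\qquad Z_\lambda(z)=\{z\}\quad(z\in E(Z)).\tag{1}$$

## 3. Stability of the Domination Problem

The quadratic form of the data enters only through the following observation.

PROPOSITION 3.1. *Let $g:\mathbb R^n\to\mathbb R$ be concave quadratic and constant on the segment $[x,x+r]$. Then $g(u+sr)=g(u)$ for all $u\in\mathbb R^n$ and $s\in\mathbb R$.*

*Proof.* We have

$$g(u+sr)=g(u)+s\,(2u^{\mathrm T}Cr+c^{\mathrm T}r)+s^2\,r^{\mathrm T}Cr.$$

For $u=x$, the coefficients of $s$ and $s^2$ vanish. By semidefiniteness, $r^{\mathrm T}Cr=0$ gives $Cr=0$, and then $c^{\mathrm T}r=0$. So both coefficients vanish for every $u$. □

LEMMA 3.1. *For a QMP with $E(Z)\neq\emptyset$, there is a convex polyhedron $P$ with $f(P)=Z$ such that $P(v):=\{x\in P\mid f(x)\ge v\}$ is compact for every $v\in\mathbb R^q$.*

*Proof.* Let $N$ be the subspace of all $r$ such that $f(u+sr)=f(u)$ for all $u$ and $s$. The orthogonal projection $P$ of $X$ onto $N^\perp$ is a convex polyhedron with $f(P)=Z$. Choose $e\in P$ with $f(e)\in E(Z)$.

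Suppose that the closed convex set $P(v)$ is unbounded. Lowering $v$, we may assume $e\in P(v)$. Then $P(v)$ contains a ray $\{e+sr\mid s\ge0\}$ with $0\ne r\in N^\perp$. On this ray each $f_i$ is concave and bounded below, hence nondecreasing. As $f(e)$ is efficient, $f$ is constant on the ray. Proposition 3.1 gives $r\in N$, a contradiction. □

Replacing $X$ by $P$ leaves $V$, $Z_\lambda(v)$ and $E(v)$ unchanged. From now on we therefore assume that every $X(v)$ is compact, and we write $X=\{u\mid Au\ge a\}$. Then $Z_\lambda(v)$ is nonempty and compact for $v\in V$, and $E(v)$ is nonempty by (1). Moreover:

**(K)** If $v^k\to v$ and $x^k\in X(v^k)$, then a subsequence of $(x^k)$ converges to a point of $X(v)$.

Indeed, all $x^k$ lie in the compact set $X(\underline v)$, where $\underline v$ is a common lower bound of the $v^k$.

LEMMA 3.2. *Let $g:\mathbb R^n\to\mathbb R^m$ be concave quadratic, and let $x^k\to x$ and $b^k\to b$ with $g(x^k)\ge b^k$ for all $k$. Then every $y$ with $g(y)\ge b$ is the limit of a sequence $(y^k)$ with $g(y^k)\ge b^k$.*

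*Proof.* Put $r:=y-x$ and fix $t\in(0,1)$. We claim that

$$g(x^k+tr)\ge b^k\quad\text{for all large }k.\tag{2}$$

Consider a component $g_j$. By concavity, $g_j\ge b_j$ on $[x,y]$.

- If $g_j(x+tr)>b_j$, the $j$-th inequality of (2) holds by continuity.
- If $g_j(x+tr)=b_j$, the concave function $g_j$ attains its minimum over $[x,y]$ at the intermediate point $x+tr$, so it is constant on $[x,y]$. Proposition 3.1 gives $g_j(x^k+tr)=g_j(x^k)\ge b^k_j$.

Now let $y^k$ be the point of the nonempty closed convex set $\{u\mid g(u)\ge b^k\}$ nearest to $y$. By (2), $\limsup_k\|y^k-y\|\le(1-t)\|r\|$. Since $t\in(0,1)$ was arbitrary, $y^k\to y$. □

THEOREM 3.1. *Let $X$ be a convex polyhedron, $f$ concave quadratic, $E(Z)\ne\emptyset$ and $\lambda\in\operatorname{int}\mathbb R^q_+$. Then $v\mapsto Z_\lambda(v)$ satisfies (S1) and (S2), and hence is continuous on $Z-\mathbb R^q_+$.*

*Proof.* Let $v^k\to v$ in $V$, and take arbitrary $x^k\in X_\lambda(v^k)$ and $y\in X_\lambda(v)$. By (K) we may pass to a subsequence with $x^k\to x\in X(v)$. The set $X_\lambda(v^k)$ is the solution set of the concave quadratic system

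$$Au\ge a,\qquad f(u)\ge v^k,\qquad \lambda^{\mathrm T}f(u)\ge\lambda^{\mathrm T}f(x^k).$$

The right-hand sides converge. The point $y$ solves the limit system, because it is optimal in $X(v)$ and $x\in X(v)$. Lemma 3.2 provides $y^k\in X_\lambda(v^k)$ with $y^k\to y$. Thus $f(y^k)\to f(y)$, which is (S2). Furthermore,

$$\lambda^{\mathrm T}f(x)=\lim_k\lambda^{\mathrm T}f(x^k)=\lim_k\lambda^{\mathrm T}f(y^k)=\lambda^{\mathrm T}f(y).$$

Hence $f(x^k)\to f(x)\in Z_\lambda(v)$, which is (S1). □

COROLLARY 3.1. *Let $X$ be a convex polyhedron, $f$ concave quadratic and $E(Z)\ne\emptyset$. Then the Domination Problem is stable, that is, $v\mapsto E(v)$ is continuous on $Z-\mathbb R^q_+$.*

*Proof.* Fix $\lambda\in\operatorname{int}\mathbb R^q_+$ and let $v^k\to v$ in $V$.

For (S1), let $z^k\in E(v^k)$. By (K), a subsequence converges to some $z\in Z$ with $z\ge v$. By (1) we have $z^k\in Z_\lambda(z^k)$, so Theorem 3.1 gives $z\in Z_\lambda(z)\subset E(Z)$. Thus $z\in E(v)$.

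For (S2), let $w=f(y)\in E(v)$ with $y\in X$. Choose $x^k\in X(v^k)$ and use (K) to pass to a convergent subsequence. Lemma 3.2, applied to the system $Au\ge a$, $f(u)\ge v^k$, provides $y^k\in X(v^k)$ with $y^k\to y$. Choose $w^k\in Z_\lambda(f(y^k))$. Then $w^k\in E(v^k)$ by (1). Since $f(y^k)\to w$ and $Z_\lambda(w)=\{w\}$, Theorem 3.1 gives $w^k\to w$. □

## 4. Application to Benson's Method

For $v^0,v^1\in V$, put $v(t):=(1-t)v^0+tv^1\in V$, $t\in[0,1]$. An *efficient compromise arc* is a continuous map $z:[0,1]\to E(Z)$ with $z(t)\ge v(t)$ for all $t$. Following [11], we obtain one by selecting outcomes of least norm.

THEOREM 4.1. *Let $X$ be a convex polyhedron, $f$ concave quadratic, $E(Z)\neq\emptyset$, $\lambda\in\operatorname{int}\mathbb R^q_+$ and $v^0,v^1\in Z-\mathbb R^q_+$. Then:*

(i) *The mapping $t\mapsto Z_\lambda(v(t))$ is continuous on $[0,1]$.*

(ii) *Each $Z_\lambda(v(t))$ has a unique element $z(t)$ of least norm, and $z$ is an efficient compromise arc. If $v^0,v^1\in E(Z)$, this arc joins $v^0$ to $v^1$.*

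*Proof.* (i) This follows from Theorem 3.1, since $t\mapsto v(t)$ is continuous.

(ii) Let $v\in V$, $x^0,x^1\in X_\lambda(v)$ and $s\in[0,1]$. Concavity gives

$$f((1-s)x^0+sx^1)\ge(1-s)f(x^0)+sf(x^1)\ge v.$$

Optimality of $x^0,x^1$ and positivity of $\lambda$ force equality in the first inequality. So the nonempty compact set $Z_\lambda(v)$ is convex, and $z(t)$ is well defined.

Let $t_k\to t$. By (S1) and (S2), every subsequence has a further subsequence along which $z(t_k)\to\bar z\in Z_\lambda(v(t))$ and along which there are $w^k\in Z_\lambda(v(t_k))$ with $w^k\to z(t)$. From $\|z(t_k)\|\le\|w^k\|$ we get $\|\bar z\|\le\|z(t)\|$, hence $\bar z=z(t)$. Thus $z$ is continuous. The remaining assertions follow from (1). □

## 5. The Role of the Quadratic Assumption

We close with two remarks on the scope of the argument.

First, for polyhedral $X$ and $E(Z)\ne\emptyset$, all results above remain valid if the $f_i$ are concave and real analytic on $\mathbb R^n$. This class contains the affine functions and is closed under positive combinations, so only Proposition 3.1 has to be checked. If such a function $g$ is constant on $[x,x+r]$, it is constant on the line $x+\mathbb Rr$. For $0<\varepsilon<1$, concavity then gives

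$$g((1-\varepsilon)u+\varepsilon x+sr)\ge(1-\varepsilon)g(u)+\varepsilon g\bigl(x+\tfrac s\varepsilon r\bigr)=(1-\varepsilon)g(u)+\varepsilon g(x).$$

Letting $\varepsilon\to0$ yields $g(u+sr)\ge g(u)$ for all $u$ and $s$. Replacing $(u,s)$ by $(u+sr,-s)$ yields equality.

Second, concavity alone is not enough, as a variant of the familiar cone example shows (cf. [1, Example 9]). Let $X=[0,1]^2$ and $f(x)=(-x_1,\ x_2,\ x_1-\|x\|)$. For $x_2>0$, the third component increases strictly in $x_1$ and decreases strictly in $x_2$. Hence $v^k:=f(1,1/k)$ is efficient, and $Z_\lambda(v^k)=E(v^k)=\{v^k\}$. But $v^k\to v:=(-1,0,0)$, while $X(v)=[0,1]\times\{0\}$ and $Z_\lambda(v)=E(v)=\{0\}$. Neither mapping is continuous at $v$.
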